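# Finite Regret for Almost Every Queueing Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler controls a queueing network with infinite buffers and does not know its arrival and service rates. We ask how much it loses against the optimal policy for the true rates. For a broad class of multi-class and parallel-server networks, we prove that a certainty-equivalent algorithm has **finite regret over the entire infinite horizon** at almost every rate vector in the stability region. No gap between optimal and suboptimal actions is assumed. The rates at which regret exceeds $x$ have local volume $O(1/x)$, and this order is optimal. The Bayesian regret over $T$ slots is $O(\log T)$, compared with the earlier $\tilde O(\sqrt T)$ bound. For multi-class networks we find its exact leading constant, a surface integral over the kinks of the optimal average cost, and prove that no algorithm has a smaller one.

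## 1 Introduction

Reinforcement learning is a natural tool for scheduling queueing networks (Dai and Gluzman, 2022; Liu et al., 2022). The basic question is how much more holding cost a learner pays than an optimal scheduler that knows the rates. Infinite buffers make this difficult. The optimal policy has no closed form in general, it makes a decision in each of infinitely many states, and its switching curves can move with the rates. One cannot count on any finite amount of data to identify it.

Wang, Zhang and Ying (2026) prove that zeroth-order search reaches an approximately stationary policy when average costs are evaluated exactly. They do not bound the distance to the optimum or the cost of learning. Murthy et al. (2024) bound the optimality gap of tabular natural policy gradient. Adler and Subramanian (2023) prove $\tilde O(\sqrt T)$ Bayesian regret for parameterized countable-state problems, assuming a planning oracle and uniform ergodicity.

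Bounded regret is known when finitely many comparisons determine the benchmark. Krishnasamy et al. (2018) obtain it against the $c\mu$ rule under a gap condition, and Cohen et al. (2024) obtain it for admission to one queue with positive optimal thresholds. For a structured bandit with finitely many arms, Mersereau et al. (2009) show that a greedy rule has finite regret almost everywhere and logarithmic Bayes risk. With infinitely many states, fast rates for greedy policies are usually derived from an assumed margin condition (Hu et al., 2021).

This paper proves bounded regret against the true optimal policy of a network, without knowing the structure of that policy. We derive the required margin and ergodicity properties from the model. We also determine the optimal Bayesian regret to first order, in the spirit of Lai's (1987) result for bandits. The results are statistical: the algorithm is model-based, it calls a planning oracle, and we do not claim polynomial dependence on the size of the network.

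For a queue-length vector $q$, write $|q|=\sum_iq_i$ and $\langle q\rangle=1+|q|$. The Euclidean norm is $\|\cdot\|$, unit coordinate vectors are $e_i$, and $B(\theta,r)$ is a closed ball. Second differences are written
$$\delta_y^2g(\theta)=g(\theta+y)+g(\theta-y)-2g(\theta).$$

## 2 Problem Formulation

### 2.1 Queueing Networks

There are $N$ queues and $M$ servers. Time is slotted, and $q(0)=0$. An *activity* $j=(i,m)$ is a pair in which server $m$ can serve queue $i$. Every queue has at least one activity. An action $u\in\mathcal U(q)$ is a set of activities that contains each server at most once and each queue $i$ at most $q_i$ times. Idling is allowed.

**Arrivals and services.** In each slot, a job arrives at queue $i$ with probability $\lambda_i\in[0,1)$. Each chosen activity $j$ completes one job with probability $\mu_j\in(0,1)$. These events are independent.

**Routing and cost.** A job completed at queue $i$ moves to the unique queue $i'$ with $R_{ii'}=1$, or leaves if there is none. Routes have no cycles. We assume that $\tilde\lambda=(I-R^\top)^{-1}\lambda$ has positive entries. The holding cost is $c(q)=\sum_ic_iq_i$, with all $c_i>0$.

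**Assumption 1.** At least two of the following hold:

- (a) every queue has exactly one activity;
- (b) $\lambda_i>0$ for all $i$;
- (c) $c_i\ge c_{i'}$ whenever $R_{ii'}=1$.

This assumption is in force throughout. Conditions (a) and (b) give the model of Wang, Zhang and Ying (2026), with arbitrary holding costs. Conditions (a) and (c) cover criss-cross networks and reentrant lines with total queue length as the cost. Conditions (b) and (c) cover parallel-server systems, including the N-model.

### 2.2 Stability Region

Any $d\ge1$ of the nonzero rates may be unknown. They form the vector $\theta\in(0,1)^d$, and the other rates are fixed and known. The stability region $\Theta$ is the open set of $\theta$ for which there are $x_j\ge0$ with
$$\sum_{j\text{ at queue }i}\mu_jx_j=\tilde\lambda_i\quad\text{for all }i,\qquad \sum_{j\text{ at server }m}x_j<1\quad\text{for all }m.$$

Our estimates are local. Given $\theta_0\in\Theta$, we take $r_0>0$ sufficiently small and set
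$$B_0=B(\theta_0,r_0),\qquad B=B(\theta_0,10r_0)\subset\Theta.$$
Constants $C<\infty$ and $b>0$ depend only on the network and these balls, and may change between occurrences. Finitely many balls $B_0$ cover any compact subset of $\Theta$.

### 2.3 Value Functions and Advantage Functions

Let $P_\theta g(q,u)$ be the expectation of $g$ at the next state.

**Proposition 1.** *For each $\theta\in\Theta$ there are $J^*(\theta)\ge0$ and $V_\theta\ge0$, with $V_\theta(0)=0$, such that*
$$A_\theta(q,u):=c(q)-J^*(\theta)+P_\theta V_\theta(q,u)-V_\theta(q)\tag{1}$$
*satisfies $\min_uA_\theta(q,u)=0$ for every $q$. For $\theta\in B$ and every possible successor $q'$ of $q$,*
$$J^*(\theta)\le C,\qquad b\langle q\rangle^2\le1+V_\theta(q)\le C\langle q\rangle^2,\qquad |V_\theta(q')-V_\theta(q)|\le C\langle q\rangle.\tag{2}$$

Fix one such solution for each $\theta$. Let $\pi_\theta(q)$ be a zero of $A_\theta(q,\cdot)$ with the largest number of activities, with remaining ties broken lexicographically.

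### 2.4 Regret

A learning algorithm observes the arrivals and the outcomes of the activities it chooses. It may randomize. Its regret is
$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_{t<T}c(q(t))-TJ^*(\theta).$$

**Proposition 2.** *There is $\eta>0$ such that, for every $\theta\in B$, every $T$ and every nonanticipating policy,*
$$\mathbb E\sum_{t<T}e^{-V_\theta(q(t))/(\eta(T-t)^2)}A_\theta(q(t),u(t))-C\ \le\ \mathrm{Reg}_T(\theta)\ \le\ \mathbb E\sum_{t<T}A_\theta(q(t),u(t)).\tag{3}$$
*The lower bound holds from any initial state.*

Thus $J^*(\theta)$ is the optimal average cost over all policies, and $\pi_\theta$ attains it. Moreover, $TJ^*(\theta)$ is within a constant of the least cost achievable by a scheduler that knows both $\theta$ and $T$. Both propositions are proved in Appendix A.

## 3 Certainty-Equivalent Learning for Queueing Network Control

**Algorithm 1.** Epoch $k$ consists of the slots $t_k\le t<t_{k+1}$, where $t_k=k^{10}$. Idle in slot $0$. At the start of each epoch $k\ge1$:

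1. Let $\bar\theta_k$ be the empirical frequencies for the unknown rates, using $0$ where there is no sample.
2. Set $\hat\theta_k=\bar\theta_k+t_k^{-2/3}\zeta_k$, where $\zeta_k$ is an independent standard Gaussian vector.
3. If $\hat\theta_k\in\Theta$ and every activity with an unknown rate has been used at least $\sqrt{t_k}$ times, follow $\pi_{\hat\theta_k}$ throughout the epoch. Call the epoch *greedy*.
4. Otherwise, choose a uniformly random action from $\mathcal U(q(t))$ in each slot. Call the epoch *exploratory*.

We comment on three features.

1. **Perturbation.** The added noise is much smaller than the statistical error. It removes the lattice structure of empirical frequencies and is needed only for the exact constant in Theorem 2.
2. **Exploration.** Exploring only when samples are scarce follows Krishnasamy et al. (2018). The algorithm needs no horizon, prior, bound on the load or stabilizing policy.
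3. **Planning.** Step 3 calls an oracle for a known model, as in Adler and Subramanian (2023). Theorem 1 also tolerates small planning errors (Appendix E).

## 4 Main Results and Proof Roadmaps

### 4.1 Main Results

We first describe how the optimal solution depends on the rates.

**Lemma 1.** *On $B$:*

1. *$J^*$ is Lipschitz, and $C\|\theta\|^2-J^*(\theta)$ is convex.*
2. *$|V_\theta(q)-V_{\theta'}(q)|\le C\langle q\rangle^2\|\theta-\theta'\|$.*
3. *Each function $\theta\mapsto A_\theta(q,u)$ is a difference of two convex $C\langle q\rangle^4$-Lipschitz functions.*

The next lemma replaces a margin assumption. It bounds the loss from an action that is optimal for nearby rates.

**Lemma 2.** *For each $(q,u)$ there is a measure $m_{q,u}$ on $\mathbb R^d$, of mass at most $C\langle q\rangle^4$, with the following property. If $\theta\in B_0$, $0<r\le r_0$, $\|\theta'-\theta\|\le r$ and $A_{\theta'}(q,u)=0$, then*
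$$A_\theta(q,u)\le r^{2-d}\,m_{q,u}(B(\theta,5r)).$$

**Theorem 1 (finite regret).** *Under Algorithm 1,*
$$\sup_T\mathrm{Reg}_T(\theta)<\infty\qquad\text{for Lebesgue-almost every }\theta\in\Theta.$$
*More precisely, for every compact $\mathcal K\subset\Theta$ there is $C_{\mathcal K}<\infty$ such that, for all $x>0$,*
$$\mathrm{Leb}\{\theta\in\mathcal K:\sup_T\mathrm{Reg}_T(\theta)>x\}\le C_{\mathcal K}/x.$$

The average of the regret over $\theta$ is governed by the kinks of $J^*$. By Lemma 1, $\nabla J^*$ has locally bounded variation. We use two standard facts about such functions (Ambrosio et al., 2000, Theorems 3.78 and 3.108).

First, the jump set $\Gamma$ of $\nabla J^*$ is countably $(d-1)$-rectifiable. It has a unit normal $\mathbf n$ almost everywhere for the surface measure $\mathcal H^{d-1}$. Since the Hessian is symmetric, the jump is parallel to $\mathbf n$. Its length $\kappa$ is locally integrable on $\Gamma$.

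Second, jumps can be counted along lines. For a unit vector $z$, let
$$\kappa_z(\theta)=-\lim_{r\downarrow0}\delta^2_{rz}J^*(\theta)/r\ \ge0$$
be the drop in slope at $\theta$ in direction $z$. Then, for Borel $\phi\ge0$,
$$\int_{z^\perp}\sum_{s:\,y+sz\in\Theta}(\phi\kappa_z)(y+sz)\,dy=\int_\Gamma\phi\,\kappa\,(\mathbf n\cdot z)^2\,d\mathcal H^{d-1}.\tag{4}$$

**Assumption 2.** Every activity with an unknown rate is the only activity of its queue.

This holds under condition (a), and also whenever the service rates are known. Let $\Sigma_\theta$ be the diagonal matrix with entry $\lambda_i(1-\lambda_i)$ for an unknown arrival rate, and entry $\mu_j^2(1-\mu_j)/\tilde\lambda_i$ for an unknown service rate at queue $i$. For a prior density $f$, define
$$C^*(f)=\frac12\int_\Gamma\kappa\;\mathbf n^\top\Sigma_\theta\mathbf n\;f\,d\mathcal H^{d-1}.$$

**Theorem 2 (Bayesian regret).** *Let $f$ be a continuous density with compact support in $\Theta$. Under Algorithm 1, $\int\mathrm{Reg}_Tf\,d\theta=O(\log T)$. If Assumption 2 holds, then*
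$$\int\mathrm{Reg}_T(\theta)f(\theta)\,d\theta=(C^*(f)+o(1))\log T.$$

**Theorem 3 (matching lower bounds).** *Suppose Assumption 2 holds.*

1. *For $f$ as above and any algorithms, even ones that depend on $f$ and $T$,*
$$\liminf_{T\to\infty}\frac1{\log T}\int\mathrm{Reg}_T(\theta)f(\theta)\,d\theta\ge C^*(f).$$
2. *If $\mathcal K\subset\Theta$ is compact and $\mathcal H^{d-1}(\Gamma\cap\operatorname{int}\mathcal K)>0$, then every algorithm satisfies*
$$\liminf_{x\to\infty}x\,\mathrm{Leb}\{\theta\in\mathcal K:\sup_T\mathrm{Reg}_T(\theta)>x\}>0.$$

### 4.2 Proof Roadmaps

**Lemmas 1 and 2 (Appendices B and C).** The optimal value function is a Lyapunov function for its own policy, and it remains one at nearby rates. Regeneration then gives one-sided bounds on second differences in $\theta$. Since advantages are nonnegative, a zero at $\theta'$ bounds the advantage at $\theta$ by a second difference centered at $\theta'$.

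**Theorem 1 (Appendices D and E).** Fix $(q,u)$ with advantage $A>0$. Lemma 2 shows that choosing $u$ at $q$ requires a squared estimation error of at least $A/H$, where $H$ is a maximal function of $m_{q,u}$. The mistake therefore persists for about $H/A$ slots and costs $A$ each time. The gap cancels, leaving $H$. The resulting bounds are summable over states for almost every $\theta$.

**Theorems 2 and 3 (Appendices F and G).** On each line in parameter space, the loss of the greedy policy concentrates at countably many points. Each contributes in proportion to the kink of $J^*$ there. Conversely, every algorithm must test which side of a kink contains the true rates. Identity (4) assembles both calculations into $C^*(f)$.

## 5 Example

Take one server and two queues, with no routing and unknown service rates. The $c\mu$ rule is optimal (Buyukkoc et al., 1985). Let $w_l$ be the stationary mean of $q_1/\mu_1$ when queue $l$ has priority, so that $w_1<w_2$. By work conservation, the costs of the two priority rules differ by
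$$(c_1\mu_1-c_2\mu_2)(w_1-w_2).$$
Hence $J^*$ has a kink along $c_1\mu_1=c_2\mu_2$, and $C^*(f)>0$ whenever $f$ is positive somewhere on that line. The orders $1/x$ and $\log T$ are thus unavoidable already in this network.

## 6 Conclusions

For almost every stabilizable rate vector in the networks studied here, not knowing the rates has a finite total cost. Averaged over a prior, the cost grows at most logarithmically, and under Assumption 2 certainty equivalence attains the best possible coefficient. We leave open the dependence on network size, the removal of Assumption 1, and the exact constant when flexible servers have unknown rates.

# Appendix

## A Proofs of Propositions 1 and 2

The vanishing-discount method and the use of value functions as Lyapunov functions are classical; see Meyn (2008).

### A.1 Proof of Proposition 1

**Emptying the network.** At $\theta_0$, choose $\epsilon>0$ and feasible $x_j$ for the inflated arrival vector $\lambda+\epsilon\mathbf 1$. Let each server draw activity $j$ with probability $x_j$, and let surplus servers at a queue idle. If $B$ is small, then for all rates in $B$, queue $i$ has drift at most $-\epsilon/2$ whenever $q_i\ge M$. Hence $\|q\|^2$ has drift at most $C-\epsilon|q|$.

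Let $\tau_0$ be the emptying time under this policy. From any fixed finite set, the network empties within a bounded time with probability bounded below. The expected number of visits to that set before $\tau_0$ is therefore bounded. Summing the drift inequality gives
$$\mathbb E_{e_i}\sum_{t<\tau_0}\langle q(t)\rangle\le C.$$

**Discounted values.** Let $V^\beta$ be the optimal cost with discount factor $\beta<1$. Then
$$V^\beta(q)\le V^\beta(q+e_i)\le V^\beta(q)+C\langle q\rangle.\tag{5}$$
For the first inequality, imitate the optimal policy from $q+e_i$, simulating the missing job with private coins. For the second, freeze the jobs in $q$ and apply the emptying policy to the extra job and all new arrivals. This returns the state to $q$ at expected cost at most $C\langle q\rangle$.

The Bellman equation at $0$ and (5) give $0\le(1-\beta)V^\beta(0)\le C$. Along a sequence $\beta\uparrow1$, this quantity converges to some $J^*$, and $V^\beta-V^\beta(0)$ converges pointwise to some $V$. Actions and successors are finite in number, so the Bellman equation passes to the limit and gives $\min_uA=0$.

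The upper bounds in (2) follow from (5). For the lower bound, follow $\pi_\theta$ for $n=\lfloor|q|/(2M)\rfloor$ slots. At least $|q|/2$ jobs remain throughout, and $V\ge0$. Hence $V(q)\ge n(b|q|-C)$, which together with $V\ge0$ proves the bound. ∎

**Non-idling under (c).** We record one consequence of this construction. Under (c), advancing a job by one step cannot increase $V$. If the job leaves, this is (5). Otherwise, imitate the original system and leave the advanced job untouched until its simulated copy catches up. The holding cost is never larger.

Adding a feasible activity to $u$ therefore cannot increase $P_\theta V_\theta(q,u)$. By our tie-breaking rule, $\pi_\theta$ is *non-idling*: no activity can be added to $\pi_\theta(q)$.

### A.2 Proof of Proposition 2

Drop the subscript $\theta$. Summing (1) gives $\mathrm{Reg}_T=\mathbb E\sum_{t<T}A-\mathbb EV(q(T))$, which proves the upper bound.

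For the lower bound, put $a_n=\eta n^2$ and $\psi_n=a_n(1-e^{-V/a_n})$. Fix $(q,u)$, and write $x=V(q)/a_n$ and $w=1-e^{-x}$. Then $\frac12\min(1,x)\le w\le x$.

For a successor $q'$, let $v=\min(V(q),V(q'))$. By (2), $(V(q')-V(q))^2\le C(1+v)$. The second-order Taylor remainder of $\psi_n$, as a function of $V$, is thus at most
$$C(1+v)e^{-v/a_n}/a_n\le C/a_n+Cw.$$
Using (1), we obtain
$$c-J^*+P\psi_n-\psi_n\ge e^{-x}A+w(c-C)-C/a_n.$$

For $a\ge a_n$, the derivative of $a(1-e^{-V/a})$ in $a$ is at most $\min(1,x^2)\le2w\sqrt x$. Hence $\psi_{n+1}-\psi_n\le6w\sqrt{\eta V}$. Choose $\eta$ so small that $6\sqrt{\eta V}\le c/2$ everywhere. The quantity $w(c/2-C)$ is negative only on a bounded set, where $w\le C/a_n$. Consequently,
$$c-J^*+P\psi_n-\psi_{n+1}\ge e^{-V/a_n}A-C/n^2.$$
Apply this at time $t$ with $n=T-t$ and sum. Since $\psi_1\le\eta$ and $\psi_{T+1}\ge0$, the lower bound follows from any initial state. ∎

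## B A Preliminary Lemma

Put $U_\theta=\sqrt{1+V_\theta}$. By (2), $U_\theta$ is comparable to $\langle q\rangle$ and has bounded one-step increments.

**Lemma 3.** *There are a finite set $S$, a state $x^*$, and constants $a>0$ and $\gamma\in(0,1)$ with the following properties. For all $\theta,\theta'\in B$, let $P$ be the kernel of $\pi_{\theta'}$ under rates $\theta$. Then:*

1. *$Pe^{\alpha U_{\theta'}}\le\gamma e^{\alpha U_{\theta'}}+C\mathbf 1_S$ for all $\alpha\in[a/2,a]$.*
2. *From $q$, except with probability $Ce^{C|q|-bn}$, the first $n$ transitions end at $x^*$ at least $bn$ times and use each activity at least $bn$ times.*

*Proof.* The operator $P_\theta-P_{\theta'}$ annihilates constants, so (2) gives
$$|(P_\theta-P_{\theta'})V_{\theta'}(q,u)|\le C\langle q\rangle\|\theta-\theta'\|.\tag{6}$$
After shrinking $B$, equation (1) yields $PV_{\theta'}-V_{\theta'}\le C-b|q|$. By concavity of the square root, $U_{\theta'}$ has drift at most $-b$ outside a set $S=\{|q|\le L\}$, with $L$ a positive integer. Its increments are bounded, so Taylor's formula proves part 1.

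We next show that each required event has probability at least $b$ within a bounded number $n_0$ of slots, from any state in $S$.

*Reaching $x^*$.* Under (b), take $x^*=L\mathbf 1$. It is reached in $L$ slots with suitable arrivals and no completions. If (b) fails, then (c) holds, and we take $x^*=0$. With no arrivals and no failed services, a non-idling policy empties the network within $NL$ slots.

*Using an activity of queue $i$.* Under (a), if the activity is unused for $n$ slots, all jobs that arrived on routes through $i$ are still present. With probability tending to one, there are at least $bn$ of them. Part 1 gives $\mathbb E|q(n)|\le C$, so for large $n$ the activity is used with probability at least $1/2$. If (a) fails, then (b) and (c) hold. The chain can empty and then reach $Me_i$, where a non-idling policy uses every activity of queue $i$.

Finally, let $W=e^{aU_{\theta'}}$ and let $K_n$ count visits to $S$ before time $n$. By part 1, $\gamma^{-n}C_1^{-K_n}W(q(n))$ is a supermartingale for a constant $C_1>1$. Hence
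$$\mathbb P_q(K_n\le\epsilon n)\le W(q)(\gamma C_1^\epsilon)^n,$$
which decays exponentially for small $\epsilon$. When $K_n>\epsilon n$, successive visits to $S$ start a linear number of disjoint windows of length $n_0$. Each required event has conditional probability at least $b$ in each window. Azuma's inequality proves part 2. ∎

Let $\tau=\min\{t\ge1:q(t)=x^*\}$. Lemma 3 implies that the chain has a unique stationary law $\nu$, and that
$$\mathbb P_q(\tau>n)\le Ce^{C|q|-bn},\qquad \mathbb E_q\tau^p\le C_p\langle q\rangle^p,\qquad \nu(q)\le Ce^{-b|q|}.\tag{7}$$

## C Proofs of Lemmas 1 and 2

### C.1 Proof of Lemma 1

For $\pi\in\{\pi_{\theta'}:\theta'\in B\}$, define
$$X_q^\pi(\theta)=\mathbb E^\pi_{\theta,q}\sum_{t<\tau}c(q(t)),\qquad Y_q^\pi(\theta)=\mathbb E^\pi_{\theta,q}\tau.$$
Expand these as sums over outcome sequences ending at $\tau$. The probability of a sequence of length $n$ is a product of at most $(N+M)n$ factors. Each factor is a rate or one minus a rate, and is bounded away from zero on $B$. Derivatives of order $l\le2$ are therefore at most $(Cn)^l$ times the probability. The cost of the sequence is at most $Cn(|q|+n)$.

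By (7), the differentiated series converge uniformly. Thus $X_q^\pi$, $Y_q^\pi$ and their first two derivatives are bounded by $C\langle q\rangle^4$, uniformly in $\pi$.

Put $h_q(\theta)=V_\theta(q)-V_\theta(x^*)$. Optional stopping in (1), justified by (2) and (7), gives
$$h_q(\theta)=X_q^\pi(\theta)-J^*(\theta)Y_q^\pi(\theta)-\mathbb E^\pi_{\theta,q}\sum_{t<\tau}A_\theta(q(t),u(t)).\tag{8}$$
The last expectation is nonnegative and vanishes for $\pi=\pi_\theta$.

**Part 1.** Take $q=x^*$ in (8). It shows that $J^*$ is the pointwise minimum of the average costs
$$J^\pi=X^\pi_{x^*}/Y^\pi_{x^*}.$$
These functions have uniformly bounded first and second derivatives, which proves part 1.

**Part 2.** Let $r=\|\theta-\theta'\|$ and $\pi=\pi_{\theta'}$. By part 1 and (6), under this policy
$$c-J^*(\theta)+P_\theta V_{\theta'}-V_{\theta'}\le Cr\langle q\rangle.$$
Summing up to $\tau$ and using (7) and (8) gives $h_q(\theta)\le h_q(\theta')+Cr\langle q\rangle^2$. Exchange $\theta$ and $\theta'$, and use $V_\theta(q)=h_q(\theta)-h_0(\theta)$.

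It follows that $A_\theta(q,u)$ is $C\langle q\rangle^2$-Lipschitz in $\theta$. In particular, $\pi_\theta$ is measurable in $\theta$.

**Part 3.** We use the identity
$$\delta_y^2(gh)=g\,\delta_y^2h+h\,\delta_y^2g+\sum_\pm\big(g(\theta\pm y)-g(\theta)\big)\big(h(\theta\pm y)-h(\theta)\big).\tag{9}$$
By part 1, for large $C_0$ the function $F=C_0\|\theta\|^2-J^*$ satisfies
$$\delta_y^2F\ge\|y\|^2+|\delta_y^2J^*|.$$
Apply (8) with the single policy $\pi=\pi_\theta$ at the three points $\theta$ and $\theta\pm y$. Together with (9), it gives
$$\delta_y^2h_q\le\delta_y^2(X_q^\pi-J^*Y_q^\pi)\le C_1\langle q\rangle^4\delta_y^2F.$$
Hence $F_q=2C_1\langle q\rangle^4F-h_q$ satisfies $\delta_y^2F_q\ge|\delta_y^2h_q|$.

Now
$$A_\theta(q,u)=c(q)-J^*(\theta)+\sum_{q'}P_\theta(q'\mid q,u)h_{q'}(\theta)-h_q(\theta).$$
The sum has boundedly many terms, and the transition probabilities have bounded derivatives. By (9), $|\delta_y^2A|\le\delta_y^2F_{q,u}$ for
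$$F_{q,u}=C\langle q\rangle^2F+F_q+\sum_{q'}F_{q'}.$$
So $F_{q,u}$ and $F_{q,u}-A$ are midpoint convex. They are also $C\langle q\rangle^4$-Lipschitz, and hence convex. ∎

### C.2 Proof of Lemma 2

Let $F=F_{q,u}$ and $y=\theta'-\theta$. Since $A_{\theta+2y}(q,u)\ge0$,
$$A_\theta(q,u)\le2A_{\theta'}(q,u)+\delta_y^2F(\theta').\tag{10}$$
We bound the last term by an estimate of the kind used to prove Alexandrov's theorem (Evans and Gariepy, 1992, Chapter 6).

Suppose first that $F$ is smooth. The function $G(x)=F(\theta+x)-F(\theta)-\nabla F(\theta)\cdot x$ is convex and nonnegative. Jensen's inequality on $B(2y,2r)$ gives
$$\delta_y^2F(\theta')=G(2y)-2G(y)\le G(2y)\le Cr^{-d}\int_{B(0,4r)}G.$$
Convexity also gives $G(x)\le x\cdot\nabla G(x)$. By the divergence theorem,
$$\int_{\partial B(0,s)}G\le s\int_{B(\theta,s)}\Delta F.$$
Integrating over $s\le4r$ yields
$$\delta_y^2F(\theta')\le Cr^{2-d}\int_{B(\theta,4r)}\Delta F.$$

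For general convex $F$, mollification gives the same bound with the nonnegative measure $\Delta F$ and radius $5r$. Take $m_{q,u}$ to be $C\Delta F$ restricted to $B(\theta_0,6r_0)$. Integration by parts against a cutoff function bounds its mass by a constant times the Lipschitz constant of $F$. ∎

## D Stability and Estimation under Algorithm 1

Let the true parameter be $\theta\in B_0$. Call epoch $k$ *accurate* if it is greedy and $\|\hat\theta_k-\theta\|\le k^{-2}=t_k^{-1/5}$.

**Lemma 4.** *For every $p\ge2$, uniformly in $\theta\in B_0$, $k\ge1$ and $t\ge0$,*
$$\mathbb P(\text{epoch }k\text{ is not accurate})\le C_pt_k^{-p},\qquad \mathbb E|q(t)|^p\le C_p,\qquad \mathbb E\|\hat\theta_k-\theta\|^p\le C_pt_k^{-p/2}.$$
*Under Assumption 2, $\sqrt{t_k}(\hat\theta_k-\theta)$ converges to $\mathcal N(0,\Sigma_\theta)$ in total variation, uniformly on $B_0$.*

*Proof.* Let the $n$th use of each activity read the $n$th entry of its own i.i.d. sequence of coins. Fix a large $T$. Call an event *overwhelming* if it fails with probability $O(T^{-p})$ for every $p$, uniformly on $B_0$. For the epochs with $T^{1/4}\le t_k\le T$, the following three events are overwhelming.

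**(E1)** *Every epoch that meets the sample requirement in step 3 is accurate.*

By Hoeffding's inequality, it is overwhelming that all sample means of $n\ge T^{1/8}$ coins or arrival indicators have error at most $n^{-0.45}$. It is also overwhelming that the perturbations have norm at most $t_k^{-1/2}$. For $n\ge\sqrt{t_k}$, the total error is then at most $t_k^{-1/5}$, so $\hat\theta_k\in B$.

**(E2)** *For a constant $L$: if epochs $l,\dots,k-1$ are accurate and $t_k\ge Lt_l$, then $|q(t_k)|\le\sqrt{t_k}$.*

If epochs $k$ and $k+1$ are accurate, Lemma 1 and (2) give $U_{\hat\theta_{k+1}}\le(1+Ck^{-2})U_{\hat\theta_k}$. Set $\alpha_l=a$ and $\alpha_{k+1}=\alpha_k/(1+Ck^{-2})$. For large $l$, all these numbers lie in $[a/2,a]$. For $t$ in epoch $k\ge l$, put
$$W(t)=\exp\big(\alpha_kU_{\hat\theta_k}(q(t))\big)\,\mathbf 1\{\text{epochs }l,\dots,k\text{ are accurate}\}.$$
Changing epochs cannot increase this expression, so Lemma 3 gives $\mathbb EW(t+1)\le\gamma\,\mathbb EW(t)+C$. Since $|q(t_l)|\le Nt_l$,
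$$\mathbb EW(t)\le C+e^{Ct_l}\gamma^{t-t_l}.\tag{11}$$
For large $L$, Markov's inequality at time $t_k-1$ and a union bound prove (E2).

**(E3)** *Every exploratory epoch, and every accurate epoch with $|q(t_k)|\le\sqrt{t_k}$, uses each activity at least $b(t_{k+1}-t_k)$ times.*

Call an epoch with this many uses *productive*. Epoch $k$ has length at least $t_k^{0.9}$, so the accurate case follows from Lemma 3. During exploration, any block of $N+1$ slots has probability at least $b$ of receiving a job, moving it to a given queue and using a given activity there. Azuma's inequality proves the exploratory case.

Suppose all three events hold. By (E1), each epoch is accurate or exploratory. By (E2) and (E3), some epoch $k$ with $t_k\le CT^{1/4}$ is productive. It supplies at least $bt_k^{0.9}$ samples of each activity, so all later epochs that start before $t_k^{3/2}$ are accurate.

If a later epoch were the first inaccurate one after $k$, its predecessor would be productive by (E2) and (E3). That would contradict (E1). Hence all epochs after $k$ are accurate up to time $T$, and those starting after $\sqrt T$ are productive. In particular, the epoch containing $T$ starts with at least $bT$ samples of each activity.

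This proves the first bound. For the second, apply (11) from the first epoch starting after $\sqrt T$, and use $|q(T)|\le NT$ on the exceptional event. For the third, an error based on between $bT$ and $T$ samples is at most $\max_{n\le T}|S_n|/(bT)$, where $S_n$ is the centered partial sum. The maximal Hoeffding inequality bounds its moments.

Finally, suppose Assumption 2 holds and take $T=t_k$. The estimates that follow hold on an overwhelming event. We have $|q(T)|\le T^{0.55}$, so queue $i$ has completed $\tilde\lambda_iT+O(T^{0.55})$ jobs. Its activity $j$, if unknown, has therefore been used $n_j+O(T^{0.55})$ times, where $n_j=\lfloor\tilde\lambda_iT/\mu_j\rfloor$. Centered partial sums vary by at most $T^{0.3}$ over this window. Thus the estimate of $\mu_j$ is within $O(T^{-0.7})$ of the mean of the first $n_j$ coins.

These fixed-size means and the arrival means are independent. A binomial variable is within $L^1$-Wasserstein distance $O(1)$ of the normal variable with the same mean and variance (Esseen, 1958). We can therefore couple $\bar\theta_k$ with $Z\sim\mathcal N(\theta,\Sigma_\theta/T)$ so that $\|\bar\theta_k-Z\|\le CT^{-0.7}$ with probability $1-o(1)$.

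After adding the independent perturbation $T^{-2/3}\zeta_k$ to both, their total variation distance is $O(T^{-1/30})+o(1)$. The rescaled Gaussian has covariance $\Sigma_\theta+T^{-1/3}I$, which proves the last claim. ∎

## E Proof of Theorem 1

It suffices to treat $\theta\in B_0$. Define
$$H_{q,u}(\theta)=\sup_{r>0}r^{-d}m_{q,u}(B(\theta,5r)).$$
The Hardy–Littlewood maximal inequality for finite measures gives
$$\mathrm{Leb}\{H_{q,u}>x\}\le C\langle q\rangle^4/x.\tag{12}$$

We use the upper bound in (3). Since $A_\theta(q(t),u(t))\le C(1+t)$, Lemma 4 shows that inaccurate epochs contribute at most $C$ in total. So do the finitely many epochs with $k^{-2}>r_0$.

Fix $(q,u)$ with $A=A_\theta(q,u)>0$, and write $H=H_{q,u}(\theta)$. If a remaining accurate epoch $k$ chooses $u$ at $q$, Lemma 2 gives
$$\|\hat\theta_k-\theta\|^2\ge A/H.$$
For $t$ in that epoch, the Cauchy–Schwarz inequality and the moment bounds in Lemma 4 yield
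$$\mathbb P\big(q(t)=q,\ u(t)=u,\ \text{epoch }k\text{ accurate}\big)\le C\langle q\rangle^{-2N-6}\min\Big\{1,\Big(\frac H{At}\Big)^2\Big\}.$$
Moreover,
$$A\sum_{t\ge1}\min\Big\{1,\Big(\frac H{At}\Big)^2\Big\}\le2H.$$
Consequently,
$$\sup_T\mathrm{Reg}_T(\theta)\le C+C\sum_{q,u}\langle q\rangle^{-2N-6}H_{q,u}(\theta).$$

The series $\sum_{q,u}\langle q\rangle^{-N-1}$ converges. If the sum in the last display exceeds $x$, then some pair therefore has $H_{q,u}(\theta)>bx\langle q\rangle^{N+5}$. By (12), the set of such $\theta$ has measure at most
$$\frac Cx\sum_{q,u}\langle q\rangle^{-N-1}\le\frac Cx.$$
Since $B_0$ has finite volume, the additive constant can be absorbed. ∎

**Remark.** The proof also applies if step 3 uses any policy $\pi$ with $A_{\hat\theta_k}(q,\pi(q))\le t_k^{-2}$ for all $q$, provided it is non-idling under (c). The drift in Lemma 3 changes by at most $1$, so Lemma 4 still holds. Actions with $A\le4t_k^{-2}$ contribute a summable amount. By (10), all other chosen actions satisfy $A\le2H\|\hat\theta_k-\theta\|^2$.

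## F Proof of Theorem 2

We prove the upper bounds here. The matching lower bound is Theorem 3. By a partition of unity, we may assume that $f$ is supported in $B_0$.

Let $\ell(\theta,\theta')=J^{\pi_{\theta'}}(\theta)-J^*(\theta)$. By (8) and (7),
$$\ell(\theta,\theta')=\sum_q\nu(q)A_\theta(q,\pi_{\theta'}(q))\le C\sum_{q,u}e^{-b|q|}A_\theta(q,u)\mathbf 1\{A_{\theta'}(q,u)=0\}.\tag{13}$$
For each $r\le r_0$, Lemma 2 and Fubini's theorem then give a function $\Lambda_r$ with
$$\sup_{\|\theta'-\theta\|\le r}\ell(\theta,\theta')\le\Lambda_r(\theta),\qquad \int_{B_0}\Lambda_r\,d\theta\le Cr^2.\tag{14}$$

**Lemma 5.** *For $z\ne0$ and continuous $\phi\ge0$ supported in $B_0$,*
$$\limsup_{r\downarrow0}\frac1{r^2}\int\ell(\theta,\theta+rz)\phi(\theta)\,d\theta\le\frac12\int_\Gamma\phi\,\kappa\,(\mathbf n\cdot z)^2\,d\mathcal H^{d-1}.$$

*Proof.* By scaling, assume $\|z\|=1$. Restrict all functions to a chord of $B$ parallel to $z$, with coordinate $s$.

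Fix $(q,u)$ and let $g(s)$ be its advantage. For each component $I$ of $\{g>0\}$, let $L_I=\operatorname{ess\,sup}_I|g'|$. Except for at most two components, $g$ vanishes at both endpoints. Then $g'$ has mean zero on $I$, so $L_I$ is at most the variation of $g'$ on $I$. Lemma 1 therefore gives $\sum_IL_I\le C\langle q\rangle^4$.

If $g(s)>0=g(s+r)$, the component $I$ containing $s$ has its right endpoint in $(s,s+r]$, and $g(s)\le rL_I$. Summing in (13), we obtain countably many points $\sigma$ and weights $w_\sigma$, independent of $r$, such that
$$\ell(s,s+r)\le r\sum_\sigma w_\sigma\mathbf 1\{\sigma-r\le s<\sigma\},\qquad \sum_\sigma w_\sigma\le C.\tag{15}$$

Fix an interior point $\sigma$ and let $\sigma-r<s<\sigma$. The cost of $\pi_{s+r}$ has bounded second derivative and touches $J^*$ from above at $s+r$. Its slope there lies between the one-sided slopes of $J^*$. As $r\to0$, both converge to the right slope of $J^*$ at $\sigma$. Expanding at $\sigma$ gives, uniformly in such $s$,
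$$\ell(s,s+r)=(\sigma-s)\kappa_z(\sigma)+o(r).$$
Thus the integral of $r^{-2}\ell\phi$ over $[\sigma-r,\sigma)$ tends to $\frac12\phi(\sigma)\kappa_z(\sigma)$.

Apply this to finitely many points $\sigma$. By (15), the rest of the chord contributes at most $\sup\phi$ times the remaining weight, which can be made arbitrarily small. The limit superior on the chord is therefore at most $\frac12\sum_s\phi(s)\kappa_z(s)$.

Bound (15) is uniform over chords. Reverse Fatou and (4) finish the proof. ∎

**Reduction to stationary losses.** Consider an accurate epoch $k$ with $k^{-2}\le r_0$. Put $g(q)=A_\theta(q,\pi_{\hat\theta_k}(q))$ and $\ell_k=\ell(\theta,\hat\theta_k)$. Lemma 1 gives $g\le Ck^{-2}\langle q\rangle^2$, so $\ell_k\le Ck^{-2}$. Under this epoch's policy, the function
$$\Psi(q)=\mathbb E_q\sum_{t<\tau}(g(q(t))-\ell_k)$$
satisfies $\Psi-P\Psi=g-\ell_k$ and $|\Psi|\le Ck^{-2}\langle q\rangle^3$. Telescope over the epoch and apply Lemma 4. The boundary terms have expectation $O(k^{-2})$, so
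$$\mathrm{Reg}_T(\theta)\le C+\sum_{k:\ k^{-2}\le r_0,\ t_k<T}(t_{k+1}-t_k)\,\mathbb E_\theta[\ell_k;\text{accurate}].$$
Since $\sum_{1\le t_k<T}(t_{k+1}-t_k)/t_k\sim\log T$, it remains to bound
$$I_k=t_k\int\mathbb E_\theta[\ell_k;\text{accurate}]\,f(\theta)\,d\theta.$$

**Bounding $I_k$.** Put $r=t_k^{-1/2}$, fix $K\ge1$, and let $k$ be large. An estimation error in $(2^lKr,2^{l+1}Kr]$ has probability at most $C(2^lK)^{-4}$. By (14), errors above $Kr$ contribute to $I_k$ at most
$$C\sum_{l\ge0}(2^lK)^2(2^lK)^{-4}\le C/K^2.$$
Errors at most $Kr$ contribute at most $CK^2$. Thus $I_k=O(1)$, which proves the $O(\log T)$ bound.

Under Assumption 2, replace the law of $(\hat\theta_k-\theta)/r$ on $B(0,K)$ by the $\mathcal N(0,\Sigma_\theta)$ density $\varphi_\theta$. By Lemma 4 and (14), this changes the bound by $o(1)$. Hence
$$I_k\le\int_{\|z\|\le K}\frac1{r^2}\int\ell(\theta,\theta+rz)\varphi_\theta(z)f(\theta)\,d\theta\,dz+\frac C{K^2}+o(1).$$
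The integrand in $z$ is bounded, by (14). Reverse Fatou and Lemma 5 give
$$\limsup_kI_k\le\frac12\int_\Gamma\kappa f\int(\mathbf n\cdot z)^2\varphi_\theta(z)\,dz\,d\mathcal H^{d-1}+\frac C{K^2}=C^*(f)+\frac C{K^2}.$$
Let $K\to\infty$. ∎

## G Proof of Theorem 3

We apply Le Cam's two-point method at every time slot.

**Lemma 6.** *Suppose Assumption 2 holds. Fix $\theta\in\Theta$, a unit vector $z$ and $\epsilon>0$, and put $\iota=z^\top\Sigma_\theta^{-1}z$. There are $K<\infty$ and $r_1>0$ such that, for all $r\le r_1$, all $T\ge2K/r^2$ and all algorithms,*
$$\mathrm{Reg}_T(\theta+rz)+\mathrm{Reg}_T(\theta-rz)\ge\frac1r\Big(\frac{\kappa_z(\theta)}\iota-\epsilon\Big).$$

*Proof.* Center $B$ at $\theta$. Subscripts $\pm$ refer to $\theta\pm rz$, and subscript $0$ refers to $\theta$. Let $n=\lfloor K/r^2\rfloor$.

Applying Proposition 2 from time $n$ gives $\mathrm{Reg}_T\ge\mathrm{Reg}_n-C$. It also gives $\mathrm{Reg}_T\ge-C$. If $\mathrm{Reg}_n(\theta+rz)>n$, the claim follows for small $r$. We may therefore assume that
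$$\sum_{t<n}\mathbb E_+\langle q(t)\rangle\le Cn.\tag{16}$$

**A pointwise inequality.** Let $D=\delta^2_{rz}V_\theta$, so that $|D|\le Cr\langle q\rangle^2$ by Lemma 1. From (1), (9) and $A_0\ge0$,
$$A_++A_-\ge-\delta^2_{rz}J^*+(P_0-I)D-Cr^2\langle q\rangle^2.$$
For $L\ge1$, put $\chi(q)=[1-\log\langle q\rangle/L]^+$. This function has finite support. It satisfies $1-\chi\le\langle q\rangle/L$, and its one-step increments are at most $C/(L\langle q\rangle)$. Since $|\delta^2_{rz}J^*|\le Cr$, multiplying by $\chi$ gives
$$\chi(A_++A_-)\ge-\delta^2_{rz}J^*+(P_0-I)(\chi D)-Cr\langle q\rangle/L-C_Lr^2,\tag{17}$$
where $|\chi D|\le C_Lr$.

**Change of measure.** Let $Z_t^\pm$ be the likelihood ratios of the history before slot $t$, relative to $\mathbb P_0$. Put $Z_t=\min(Z_t^+,Z_t^-)$. Then $\mathbb E_0Z_t\le1$ and $|Z_{t+1}-Z_t|\le CrZ_t$. For $g\ge0$,
$$\mathbb E_\pm g(q(t),u(t))\ge\mathbb E_0[Z_t\,g(q(t),u(t))].$$

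Multiply (17) by $Z_t$, take $\mathbb E_0$, and sum over $t<n$. Summation by parts bounds the contribution of $(P_0-I)(\chi D)$ by $C_Lr(1+rn)=O_{K,L}(1)$ in absolute value. Using (16), as $r\to0$ we get
$$r\sum_\pm\mathbb E_\pm\sum_{t<n}\chi A_\pm\ge\kappa_z(\theta)\,r^2\sum_{t<n}\mathbb E_0Z_t-\frac{CK}L-o(1).\tag{18}$$

**The testing error.** The quantity $\mathbb E_0Z_t$ equals one minus the total variation distance between the two laws of the history. Take $t=\lfloor s/r^2\rfloor$ with $s>0$, and fix $\epsilon'>0$.

Consider an unknown activity $j$ at queue $i$. Under both laws, with probability tending to one, its first $\lceil(1+\epsilon')\tilde\lambda_it/\mu_j\rceil$ coins contain more successes than there have been arrivals on routes through $i$. No algorithm can then have used more coins than this.

On that event, the history is a function of these coins, the first $t$ arrival vectors, and randomness whose law does not depend on the parameter. The distance between the histories is thus at most the distance between these fixed Bernoulli samples, plus $o(1)$. Apply the central limit theorem to their log-likelihood ratio and let $\epsilon'\downarrow0$. With $\Phi$ the standard normal distribution function,
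$$\liminf_{r\to0}\ \inf_{\text{algorithms}}\mathbb E_0Z_t\ge2\Phi(-\sqrt{\iota s}).$$

By Fatou's lemma, the right side of (18) has limit inferior at least
$$\kappa_z(\theta)\int_0^K2\Phi(-\sqrt{\iota s})\,ds-\frac{CK}L.$$
The integral tends to $1/\iota$ as $K\to\infty$. Choose $K$ large and then $L$ large.

Finally, for $t<n\le T/2$ and $q(t)$ in the support of $\chi$, the exponential weights in (3) tend uniformly to one. Proposition 2 converts (18) into the claim. ∎

**Part 1.** On the support of $f$, add a constant to the regret to make it nonnegative. This does not affect the limit. Fix a unit vector $z$ and a continuous $\phi$ with $0\le\phi\le f$.

On a line parallel to $z$, choose finitely many kinks with disjoint neighborhoods. Around each, integrate Lemma 6 over $\sqrt{2K/T}\le r\le r_1$, with $r_1$ arbitrarily small. The integral of $1/r$ is $\frac12\log T+O(1)$. Hence the integral of $\mathrm{Reg}_T\phi$ along the line, divided by $\log T$, has limit inferior at least
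$$\frac12\sum_s\frac{\phi\,\kappa_z}{z^\top\Sigma_\theta^{-1}z}.$$
Fatou's lemma over lines and (4) give
$$\liminf_T\frac1{\log T}\int\mathrm{Reg}_T\,\phi\,d\theta\ge\frac12\int_\Gamma\phi\,\kappa\,\frac{(\mathbf n\cdot z)^2}{z^\top\Sigma_\theta^{-1}z}\,d\mathcal H^{d-1}.\tag{19}$$

The maximum of the last fraction over $z$ is $\mathbf n^\top\Sigma_\theta\mathbf n$. Partition $\Gamma\cap\operatorname{supp}f$ into finitely many Borel sets, on each of which one direction $z_l$ attains this maximum to within $\epsilon$. Choose compact subsets of these sets that carry all but $\epsilon$ of the finite measure $f\kappa\,d\mathcal H^{d-1}$.

There are continuous functions $0\le\phi_l\le f$, with disjoint supports, that equal $f$ on the respective compact sets. Apply (19) to each pair $(\phi_l,z_l)$, sum, and let $\epsilon\downarrow0$. This gives $C^*(f)$.

**Part 2.** By (4), for some coordinate direction $z$, the lines with a kink in $\operatorname{int}\mathcal K$ form a set of positive measure. Fix one such line and a kink $\theta$ on it.

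By Lemma 6 there is $b_\theta>0$ such that, for large $x$ and every $0<r<b_\theta/x$, at least one of $\theta\pm rz$ has $\sup_T\mathrm{Reg}_T>x$. On this line, such parameters have length at least $b_\theta/x$. Fatou's lemma over the lines completes the proof. ∎
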